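\documentclass{article}
\usepackage[papersize={8.5in,11in},margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{The Sequential Price of Anarchy of Film Release Games\\ Is Polynomial in the Number of Time Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the film release game of Liu, Chen, Wang and Wang, studios choose time slots, and the films in a slot share its audience in proportion to their popularity. The game is equivalent to selfish load balancing on related machines. With $m$ slots, the maximum load in a pure Nash equilibrium is within a factor $O(\log m/\log\log m)$ of the optimum, and within a factor $3$ if there are only two demand levels. We show that the outcome can be exponentially worse when farsighted studios choose one after another. Over all orders of moves and all pure subgame-perfect equilibria, the worst ratio is $\Theta(m^{1/3})$ for two demand levels. For arbitrary demands it lies between $\Omega(m^{1/3})$ and $O(m^{3/8})$. The equilibrium behind the lower bound breaks ties according to the history of play. Its outcome is a factor $\Omega(m^{1/3})$ away from being a Nash equilibrium, and its first mover would earn $\Omega(m^{1/3})$ times more by moving last. In contrast, if studios move in decreasing order of popularity, every pure subgame-perfect equilibrium is within a factor $2$ of the optimum.
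\end{abstract}

\section{Introduction}\label{sec:intro}
A release calendar has a few holiday weeks with a large audience and many ordinary weeks with a small one. A studio that picks a holiday gains demand but meets more rivals. Einav \cite{einav} estimated that actual releases are too concentrated on holidays.

Liu, Chen, Wang and Wang \cite{liu} model this trade-off as an attraction competition game. Studios announce their dates at different times, so they also study the extensive form, in which each studio sees the earlier choices and anticipates the later ones. For two slots, with studios moving in decreasing order of popularity, they show that the subgame-perfect outcome is a Nash equilibrium. They ask what happens with more slots, and whether it is always better to choose early. In their data, the films with the largest box office announce first.

Behind these questions lies a more basic one: does a sequence of farsighted choices spread the films sensibly over the calendar? If all weeks have the same demand, it does so in every order \cite{hy}. We show that a single distinction between holidays and ordinary weeks is enough to destroy this guarantee. Small films may crowd into the holidays while almost all other weeks stay lightly loaded. Each of them correctly expects that a blockbuster would follow it into any ordinary week it chose. The familiar order, with the most popular films first, rules this out.

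\subsection{Our contribution}
The load of a slot is the total popularity of its films divided by its demand. The sequential price of anarchy is the worst ratio between the maximum load in a pure subgame-perfect equilibrium and the least possible maximum load.
\begin{itemize}
\item For $m$ slots with two demand levels and an arbitrary order of moves, the sequential price of anarchy is $\Theta(m^{1/3})$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The corresponding ratio for pure Nash equilibria is at most $3$.
\item For arbitrary demands, it is $\Omega(m^{1/3})$ and at most $16m^{3/8}$, whatever the number of studios.
\item In the equilibrium of our lower bound, the first studio could multiply its box office by $\Omega(m^{1/3})$ by changing its date after everyone has chosen. It would gain such a factor as well by being moved to the end of the order.
\item If studios move in decreasing order of popularity, the ratio is at most $2$ for arbitrary demands (Theorem \ref{thm:order}).
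\end{itemize}
The upper bounds hold however ties are broken. The lower bound concerns the worst equilibrium, as is usual for the price of anarchy, and its proof uses history-dependent tie-breaking. We do not claim it for games with a unique best response at every node.

\subsection{Related work}
As observed in \cite{liu}, the game is the load balancing game of Koutsoupias and Papadimitriou \cite{kp} on related machines: films are jobs and demands are speeds. Its pure price of anarchy is $\Theta(\log m/\log\log m)$ \cite{cv}, and it is at most $p+1$ when there are $p$ distinct speeds \cite{evs}. Myopic players who arrive in an arbitrary order lose a factor $\Theta(\log m)$ in the worst case \cite{aspnes}.

Paes Leme, Syrgkanis and Tardos \cite{pst} introduced the sequential price of anarchy. For unrelated machines it grows with the number of players \cite{pst,bilo}, even on two machines \cite{chen}. Those constructions give each job its own preferences over the machines, which the release game does not allow.

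The closest work is that of Hassin and Yovel \cite{hy}. They analyze identical machines in arbitrary and in decreasing order, and prove the bound $2-1/m$ for arbitrary order. Our Lemma \ref{lem:guarantee} adapts their style of induction. We know of no earlier superconstant lower bound for the sequential game on related machines.

Ties are known to make subgame-perfect outcomes inefficient or unstable in other games \cite{correa,chen,gs}. The idea of enforcing behavior in a finite game by switching between continuation equilibria is familiar from Benoit and Krishna \cite{bk}. The difficulty here is that all players rank the slots in the same way, so anyone who punishes a deviator by joining her pays the same cost as she does.

\section{Attraction Competition Model}\label{sec:model}
There are $n$ players and $m$ time slots. Player $i$ has one film, of popularity $\theta_i>0$, and we identify her with it. Slot $j$ has demand $d_j>0$. If player $i$ chooses slot $a_i$, the \emph{loads} and the utilities are
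\[
\ell_j=\frac1{d_j}\sum_{i:\,a_i=j}\theta_i,\qquad u_i=\frac{\theta_i}{\ell_{a_i}}.
\]
Each player therefore minimizes the final load of her slot. We say that she \emph{pays} this load. Let $\OPT$ be the least possible value of $\max_j\ell_j$. Thus $1/\OPT$ is the largest box office per unit of popularity that can be given to all films at once.

Players move in the order $1,\dots,n$ with perfect information. A \emph{history} is a sequence of choices by the first few players. Loads at a history count only the films already placed.

\begin{definition}
A subgame-perfect equilibrium (SPE) is a profile of pure strategies in which the mover's choice is optimal at every history, given the strategies of the later players. The sequential price of anarchy of a class of games is the supremum of $\max_j\ell_j/\OPT$ over the outcomes of all SPEs of its games.
\end{definition}

\begin{example}
Let $\theta_1=1$, $\theta_2=2$, $d_1=2$ and $d_2=1$. Player 2 takes slot 1 whatever player 1 does. A myopic player 1 would take slot 1 and end up paying $3/2$. In the SPE she takes slot 2, and both loads equal $\OPT=1$.
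\end{example}

Foresight helps in this example. The next section shows how much it can hurt.

\section{Extensive Form Game}\label{sec:extensive}

\subsection{Decreasing order of popularity}
The final load of a slot is what the last film to enter it pays. This gives a simple guarantee.

\begin{lemma}\label{lem:guarantee}
Suppose that at every history the mover has a slot whose load, just after she enters it, is at most $y$. Then every player pays at most $y$ in every SPE.
\end{lemma}
\begin{proof}
We show by backward induction that, from any history, all remaining players pay at most $y$. If the mover takes the given slot, then either nobody enters it later, or she pays the same as a later player. So this option costs at most $y$, and so does her equilibrium choice.
\end{proof}

\begin{theorem}\label{thm:order}
Let $\kappa\ge1$, and suppose that $\theta_{i'}\le\kappa\theta_i$ whenever $i<i'$. Then every SPE has maximum load at most $(1+\kappa)\OPT$. In decreasing order the bound is $2\,\OPT$.
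\end{theorem}
\begin{proof}
Scale the popularities so that $\OPT=1$. Films $1,\dots,i$ have popularity at least $\theta_i/\kappa$, so an optimal schedule puts them in slots of demand at least $\theta_i/\kappa$. Their total popularity is thus at most the total demand of these slots. At any turn of player $i$, one of these slots has load at most $1$, and she adds at most $\kappa$ to it. Apply Lemma \ref{lem:guarantee}.
\end{proof}

\subsection{Arbitrary order}
In an arbitrary order, a small film can be hurt by a big one that comes later. We look for a level of load at which big films cannot carry out this threat on a large part of the calendar.

\begin{theorem}\label{thm:upper}
In every order, every SPE has maximum load at most $16m^{3/8}\,\OPT$. If the demands take at most two values, the bound is $16m^{1/3}\,\OPT$.
\end{theorem}
\begin{proof}
Put $x=4m^{3/8}$ in the general case and $x=4m^{1/3}$ in the case of two values. Scale so that $\OPT=1$, and let $C$ be the total demand. Let $C(d)$ be the total demand of the slots of demand at least $d$. Scaling demands and popularities together, we may assume that the largest $d$ with $C(d)\ge C/2$ is $d=1$. The slots of demand at most $1$ then have total demand more than $C/2$, so $C\le2m$.

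Since $\OPT=1$, the total popularity is at most $C$, and $\theta_{\max}\le d_{\max}$. Call a film \emph{big} if its popularity is at least $x$. The big films have total popularity at most $C(x)$.

\emph{Two easy cases.} For a set $H$ of slots with total demand $C_H$ and least demand $\sigma$, Lemma \ref{lem:guarantee} bounds all payments by $C/C_H+\theta_{\max}/\sigma$. If $d_{\max}\ge C/x$, a single largest slot gives the bound $x+1$. Otherwise $\theta_{\max}<2m/x\le x^2$. If then $C(x)\ge C/x$, the slots of demand at least $x$ give the bound $2x$.

So assume $C(x)<C/x\le 2m/x$, and put $N=2m/x^2$. There are at most $N$ big films and at most $N$ slots of demand at least $x$.

\emph{The load due to big films.} We choose a number $T$ such that, at any turn of a big film, it has a slot where the load due to big films, itself included, would be at most $T$. If there are no big films, take $T=0$. Otherwise $N\ge1$ and $d_{\max}\ge x$. With two demand values, the slots of demand $d_{\max}$ give $T=2$. In general, let $H$ consist of the slots of demand at least $d_{\max}/\sqrt N$. Then
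\[
C(x)\le C_H+\sqrt N\,d_{\max}\le(1+\sqrt N)C_H,
\]
so $T=1+2\sqrt N$ works. In both cases our choice of $x$ gives $N(T+4)\le x/2$, and hence $T\le x$.

\emph{Choosing a level.} For $y\in[2x,3x]$, call slot $j$ \emph{clear} if $d_j\ge1$ and no film has popularity in the interval $((y-4)d_j,(y+T)d_j]$. Only a big film can lie in this interval, and it does so for a set of values $y$ of length at most $T+4$. Each slot of demand at least $1$ is therefore clear for at least half of $[2x,3x]$. Fix a $y$ for which the clear slots have total demand at least $C/4$. Then at every history some clear slot has load at most $4$.

Call a history \emph{safe} if in each slot the load due to films that are not big is at most $y$. Fix an SPE. We claim that, from any safe history, every remaining big film pays at most $y+T$ and every other remaining film pays at most $y$. The claim implies that equilibrium play from a safe history stays safe. At the empty history it proves the theorem, since $y+T\le4x$.

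We use backward induction. It suffices to bound the payment of the mover, because her equilibrium move then leads to a safe history. A big mover can enter a slot whose load becomes at most $y+T$. The history stays safe, so by induction this option costs at most $y+T$.

Suppose that a mover $i_0$ who is not big pays more than $y$ from a safe history $h_0$. Call slot $j$ \emph{admissible} for film $i$ if $d_j\ge1$, $\ell_j\le4$ and $\theta_i\le(y-4)d_j$. We construct ever longer safe histories $h_t$, with movers $i_t$, such that
\begin{quote}
$i_t$ pays more than $y$ from $h_t$, and every clear slot of load at most $4$ at $h_t$ is admissible for $i_t$.
\end{quote}
This holds for $t=0$, as $\theta_{i_0}<x\le y-4$.

Given $h_t$, let $i_t$ enter an admissible slot $s$ of least demand. Its load becomes at most $y$, so the history stays safe. This move cannot be better than her equilibrium move. Hence $s$ ends above $y$ in the ensuing equilibrium play, and some later film $i_{t+1}$ enters it. Let $h_{t+1}$ be the history at that film's turn. By induction $h_{t+1}$ is safe and $i_{t+1}$ pays at most $y+T$. In particular, $\theta_{i_{t+1}}\le(y+T)d_s$.

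Let $j$ be a clear slot of load at most $4$ at $h_{t+1}$. It was admissible for $i_t$ at $h_t$, so $d_s\le d_j$ and $\theta_{i_{t+1}}\le(y+T)d_j$. As $j$ is clear, $\theta_{i_{t+1}}\le(y-4)d_j$, so $j$ is admissible for $i_{t+1}$. The construction thus continues forever, which is impossible in a finite game.
\end{proof}

Our main result is that the bound for two demand values is tight up to a constant.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ with the following property. For every sufficiently large $m$ there is a game with $m$ slots, two demand values and polynomially many players, and an SPE of it, such that:
\begin{enumerate}
\item[(i)] the maximum load is at least $c_0m^{1/3}\,\OPT$;
\item[(ii)] in the outcome, player 1 can multiply her utility by at least $c_0m^{1/3}$ by changing her slot while all other choices stay fixed;
\item[(iii)] if player 1 is moved to the end of the order, then in every SPE of the new game her utility is at least $c_0m^{1/3}$ times her utility in the given SPE.
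\end{enumerate}
\end{theorem}

We prove it in the next section. Three questions remain open. The first is the exact exponent for arbitrary demands. The second is whether a polynomial lower bound holds without ties. The third is the question of \cite{liu} whether, in decreasing order, the outcome is an exact Nash equilibrium for more than two slots.

\section{An Equilibrium with Crowded Holidays}\label{sec:lower}

The equilibrium rests on a sequence of threats. A small film that leaves the holidays will be joined by a blockbuster. To make the blockbuster prefer that slot, later small films crowd the holidays and raise the other slots. They obey because they are threatened in turn, by a slightly smaller blockbuster. The step between consecutive threats is about the load that a blockbuster would itself add to a holiday. The weakest threat needs no crowding at all.

\subsection{The game}
Let $x$ be a large integer, $F=2x$ and $k=\lfloor x/100\rfloor$. There are $k$ \emph{holidays} of demand $F$ and $M=m-k$ \emph{ordinary} slots of demand $1$. Define
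\[
g_0=5,\qquad g_{p+1}=g_p+\lfloor g_p\rfloor/F,
\]
and let $R$ be the least index with $g_R\ge x$. For $p\le R$,
\begin{equation}\label{eq:gaps}
\frac1F\le\frac{g_p}{2F}\le g_{p+1}-g_p\le\frac{g_p}F\le1.
\end{equation}
Hence $R=O(x\log x)$ and $g_0+\dots+g_R\le2F(x+2)$.

The game is played in \emph{rounds} $R,R-1,\dots,0$. In round $p$, a batch of \emph{small films} moves first. Each has popularity $\eps$, and their total popularity is $b_p$. Then \emph{blockbuster} $p$ moves, with popularity $g_p$. The batch sizes are
\[
b_R=kF(x+1)+1,\qquad b_p=(k+1)g_{p+1}+R+4\quad(1\le p<R),\qquad b_0=3M.
\]
We have $b_1+\dots+b_R=O(x^3)$. So we can take $x=\Theta(m^{1/3})$ such that
\[
R+2\le b_1+\dots+b_R\le M/10.
\]
Finally, put $\eps=1/(2F^2MR^2)$ and $\eta=R\eps$. All $g_p$ and $b_p$ are multiples of $\eps$, and
\begin{equation}\label{eq:eps}
\eta\le1/F^2,\qquad (M+1)\eps+kF\eta\le1/R.
\end{equation}
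The number of players is polynomial in $m$.

Placing the blockbusters greedily on the holidays gives loads at most $2(x+2)/k+1$. Spreading the small films evenly over the ordinary slots gives loads at most $4$. So $\OPT\le210$ for large $x$.

A history is \emph{in round $p$} if the next blockbuster to move is $p$. An ordinary slot is \emph{free} if it contains no blockbuster. Any other ordinary slot has load at least $5$, and at least $0.9M$ slots stay free to the end. The small films have total popularity at most $3.1M$, of which at most $M/10$ moves before round 0. So, up to the start of round 0,
\begin{equation}\label{eq:count}
\text{any set of at least $0.8M$ free slots contains a slot of load at most $1/8$.}
\end{equation}
At a given history, the popularity needed to raise all holidays to load $y$ is
\[
D(y)=F\sum_{j\text{ holiday}}(y-\ell_j)^+ .
\]

We build equilibria from \emph{plans}. A plan specifies the allowed moves in a subtree of the game, and an SPE of the remaining game at each leaf of the subtree. Its \emph{solution} is found by backward induction over the allowed moves, with ties broken by slot index. A forbidden move is \emph{deterred} if it can be followed by an SPE in which the mover pays at least what she pays in the solution. Each player moves only once. So if all forbidden moves at all nodes of the subtree are deterred, the solution and the deterring continuations form an SPE.

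\subsection{Blockbusters that choose freely}
The weakest threat requires the holidays to be somewhat loaded at the end. The blockbusters see to this themselves.

At a history, let $FV$ be the total popularity of the remaining blockbusters of popularity more than $20$. Let $\omega$ be the largest number with $D(\omega)\le FV$. Then $D(\omega)=FV$, and some holiday has load at most $\omega$. For every set $N$ of holidays, writing $\ell(N)=\sum_{j\in N}\ell_j$, we have
\begin{equation}\label{eq:water}
V+\ell(N)\ge|N|\,\omega .
\end{equation}

\begin{definition}
A history is \emph{sound} if at least one of the following holds:
\begin{enumerate}
\item[(S1)] every holiday has load at least $11$;
\item[(S2)] $V+\ell(N)\ge|N|(21+|N|/k)$ for every set $N$ of holidays.
\end{enumerate}
A sound history is \emph{tight} if (S1) fails and $\omega<23$.
\end{definition}

The empty history is sound, because \eqref{eq:gaps} gives $V\ge x-21\ge22k$. Moves of small films preserve soundness. Condition (S2), applied to the holidays of load below $21$, gives $\omega\ge21$. If the next blockbuster has popularity at most $24$, then \eqref{eq:gaps} gives $V\le2(25-20)=10$, so (S2) implies (S1). In particular, every sound history in round 0 satisfies (S1).

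\begin{lemma}\label{lem:sound}
Let blockbuster $p$ move at a sound history. If the history is not tight, every move preserves soundness. If it is tight, every move to a holiday of load at most $\omega$ preserves soundness.
\end{lemma}
\begin{proof}
Condition (S1) is never lost, so assume that it fails. Then $g_p>24$, and the move lowers $V$ by $I=g_p/F\le1$. If $\omega\ge23$, then \eqref{eq:water} gives $V-I+\ell(N)\ge22|N|$ for nonempty $N$, so (S2) survives.

Now let the blockbuster enter a holiday $s$ with $\ell_s\le\omega$. The inequalities for sets containing $s$ do not change. Let $s\notin N$ and $|N|=\nu\ge1$. By \eqref{eq:water}, $\ell_s\le(V+\ell(N)+\ell_s)/(\nu+1)$. Together with (S2) for $N\cup\{s\}$, this gives
\[
V+\ell(N)\ge\frac{\nu}{\nu+1}\bigl(V+\ell(N)+\ell_s\bigr)\ge\nu\Bigl(21+\frac\nu k\Bigr)+\frac\nu k .
\]
If $V-I\ge22\nu$, the new inequality for $N$ is immediate. Otherwise \eqref{eq:gaps} gives $g_p-21\le V-I<22\nu$. Then $I<43\nu/F\le\nu/k$, and the new inequality follows from the display.
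\end{proof}

A \emph{reserve} in round $p\ge1$ is a set $Z$ of between $p+1$ and $R+1$ free slots, each of load at most $1$, such that no free slot outside $Z$ is lighter than a slot of $Z$. By \eqref{eq:count}, the $p+1$ lightest free slots form a reserve. A slot leaves $Z$ when a blockbuster takes it.

A blockbuster \emph{chooses freely} if its allowed moves are as follows. At a tight history it may take any holiday of load at most $\omega$. Otherwise it may take any holiday, or the lightest slot of the reserve (ties by index).

Fix $r\ge0$ and a level $z\le g_r+1$, and write $W_q=g_{r+1}+\dots+g_q$, with $W_r=0$. A plan starting at a sound history is \emph{$(r,z)$-controlled} if:
\begin{enumerate}
\item[(C1)] the blockbusters $q>r$ choose freely, and nobody later joins one of them in an ordinary slot;
\item[(C2)] the only other films that enter holidays are small, and they leave the load at most $z$;
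\item[(C3)] at the turn of blockbuster $q>r$ we have $D(z-g_q/F)\le W_q$, with equality if the plan has sent a small film of round $q$ to a holiday.
\end{enumerate}

\begin{lemma}\label{lem:free}
Consider a turn of blockbuster $p>r$ in an $(r,z)$-controlled plan.
\begin{enumerate}
\item[(a)] Let $y\ge z$, and let $W_p(y)$ be the sum of those among $g_{r+1},\dots,g_p$ that exceed $y-1$. If $D(y-g_p/F)\ge W_p(y)$, then blockbusters $p,\dots,r+1$ pay at most $y$ in the solution.
\item[(b)] Every forbidden move of blockbuster $p$ is deterred, by any continuation.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $p$. The hypothesis of (a) passes to the turn of blockbuster $p-1>r$ after every allowed move. Indeed, if $g_p\le y-1$ then $W_{p-1}(y)=0$. Otherwise $W_{p-1}(y)=W_p(y)-g_p$, while the move lowers $D$ by at most $g_p$. If small films enter holidays in round $p-1$, the hypothesis follows instead from the equality in (C3). So the later blockbusters $q>r$ pay at most $y$ after every allowed move.

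Suppose that $g_p>y-1$. Then $D(y-g_p/F)>0$, so a lightest holiday has load below $y-g_p/F$. Entering it is allowed. The last film to enter it is then blockbuster $p$, a small film, or a later blockbuster $q>r$. In each case its final load is at most $y$. This proves (a) when $g_p>y-1$.

Next we prove (b). At a tight history, $g_p>24$ and $21\le\omega<23$. Put $y_0=\omega+g_p/F<24$. We check that $y_0\ge z$. This is clear if $z\le21$. If $z>21$, then $g_r>20$, so $D(z-g_p/F)\le W_p\le FV$ and $z-g_p/F\le\omega$. Also $W_p(y_0)\le FV=D(\omega)$. By the case just proved, blockbuster $p$ pays at most $y_0$. Every forbidden move creates a load above $y_0$ at once.

At a history that is not tight, blockbuster $p$ may take a lightest ordinary slot, where nobody joins it. No forbidden move is cheaper. This proves (b). In both cases the blockbuster pays at most $g_p+1$, which proves (a) when $g_p\le y-1$.
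\end{proof}

\subsection{The weakest threat}
Consider a sound history in round $p$ with a reserve $Z$, where $Z=\emptyset$ if $p=0$. Let blockbusters $p,\dots,1$ choose freely in the game with all other remaining films deleted. We call this the \emph{reduced game}. It satisfies (C1)--(C3) with $r=z=0$, so Lemma \ref{lem:free} applies to it. Its solution depends only on $p$, on $Z$, and on the loads of $Z$ and of the holidays.

A \emph{target} is a slot $j$ that is left free by this solution. Let $\Phi$ be the set of all other such slots. Let $t$ be the total popularity of the remaining small films, and put
\[
G(y)=\sum_{s\in\Phi}(y-\ell_s)^+ .
\]
The target is \emph{feasible} if $G(\ell_j)\le t$. Up to the start of round 0 we have $t\ge3M$, so every target of load at most $2$ is feasible. When $p\ge1$, the reserve contains such a target.

If $t>0$, let $\lambda$ be the least multiple of $\eps$ with $G(\lambda)\ge t$. Then $\lambda\le4$, since $G(4)\ge3.6M-(3.1M-t)$. If $p\ge1$, then also $\lambda\ge3$.

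\begin{lemma}\label{lem:calm}
Let $j$ be a feasible target and let $s^*\in\Phi$. The subgame has an SPE in which:
\begin{itemize}
\item blockbusters $p,\dots,1$ follow the solution of the reduced game, and blockbuster $0$ takes $j$;
\item all remaining small films enter $\Phi$ and pay at most $\lambda$;
\item if $t>0$, slot $s^*$ ends with load at least $\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on the number of remaining players, and distinguish the possible movers.

\emph{Blockbuster $0$.} Here $t=0$, so feasibility says that $j$ is a lightest free slot. Its load is at most $3.1/0.9<4$, so taking it costs less than $9$. No ordinary slot is cheaper, and by (S1) no holiday is.

\emph{Blockbuster $p\ge1$.} By Lemma \ref{lem:sound}, allowed moves preserve soundness. After its move in the reduced solution, apply induction with the same $j$ and $s^*$. After any other allowed move, apply induction with a feasible target from $Z$. Its payments are then those of the reduced game. Forbidden moves are deterred by Lemma \ref{lem:free}(b).

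\emph{A small film.} We first consider a move to any $s\in\Phi\setminus Z$ with $\ell_s<\lambda$. It changes neither the reserve nor the reduced solution. It lowers both $t$ and $G(\lambda)$ by $\eps$, so $\lambda$ does not increase.

The target stays feasible after this move. Indeed, $\ell_j\le\lambda$ because $G(\lambda+\eps)>t$. If $\ell_j=\lambda$, both sides of the feasibility condition fall by $\eps$. If $\ell_j<\lambda$, we already had $G(\ell_j)\le t-\eps$.

Moreover, if $\ell_s\le\lambda-2\eps$, then $G(\lambda-\eps)$ also falls by $\eps$. In that case $t$ stays positive and $\lambda$ is unchanged.

Let the film enter a lightest slot $s$ of $\Phi\setminus Z$, with ties in favor of $s^*$, and continue by induction with the same $j$ and $s^*$. The film pays at most $\lambda$. If $\ell_s\le\lambda-2\eps$, then $s^*$ ends with load at least $\lambda$ by induction. By \eqref{eq:count}, this is always the case when $p\ge1$. Otherwise $p=0$ and the least load in $\Phi$ is $\lambda-\eps$. Then $s^*$ has load at least $\lambda$ right after the move.

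It remains to deter a move to another slot $s'$. We may assume that it leaves $s'$ with load below $\lambda$. So $s'$ is free or, if $p\ge1$, possibly a holiday.
\begin{itemize}
\item If $s'\in\Phi\setminus Z$, then $\lambda$ is unchanged. Apply induction with $s'$ in place of $s^*$.
\item If $s'=j\notin Z$, then $G(\ell_j+\eps)\le t-\eps$ by the minimality of $\lambda$. So $j$ stays feasible, and by induction it ends with load at least $5$.
\item If $s'\in Z$, then $p\ge1$ and the new load of $s'$ is at most $2$. Choose a new reserve. Either the new reduced solution takes $s'$, or $s'$ is a feasible target. In both cases induction gives an SPE in which $s'$ ends with load at least $5$.
\item If $s'$ is a holiday, apply induction with any feasible target. Play stays sound, so $s'$ ends with load at least $11$. \qedhere
\end{itemize}
\end{proof}

The arguments for the last two cases also give the threat that we need.

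\begin{corollary}\label{cor:base}
Consider a sound history in a round $p\ge1$. The subgame has an SPE in which every holiday ends with load at least $11$. For every ordinary slot of load $v\le2$, it has an SPE in which this slot ends with load at least $g_0+v$.
\end{corollary}

\subsection{Stronger threats}
We now arrange for blockbuster $r\ge1$ to take a prescribed slot. Let $a\ge0$ be a multiple of $\eps$, and put
\[
\hat z=g_{r-1}+a+\eta,\qquad U=\sum_{s\text{ free}}\Bigl(\max_{s'\text{ free}}\ell_{s'}-\ell_s\Bigr).
\]

\begin{definition}
A history in round $p\ge r$ is \emph{ready for $(r,a,Z)$} if:
\begin{enumerate}
\item[(R1)] it is sound;
\item[(R2)] $Z$ is a set of between $p+1$ and $R+1$ free slots with loads in $[a,\,a+(R-r)\eps]$;
\item[(R3)] the popularity left in the batch of round $p$ is at least $(D(\hat z)-W_p)^++U+r/R$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:threat}
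Consider a history in round $p$ that is ready for $(r,a,Z)$, and let $j\in Z$ have load $v$. Put $z=g_{r-1}+v$ if $p=r$, and $z=g_{r-1}+a$ if $p>r$. The subgame has an SPE in which $j$ ends with load at least $g_r+v$ and every holiday ends with load at least $z$.
\end{lemma}
\begin{proof}
We use induction on the number of remaining players.

\emph{The plan.} In each round $q$ with $p\ge q\ge r$, the small films carry out the following steps in order.
\begin{enumerate}
\item \emph{Levelling.} Raise every free slot outside $Z$ to the largest load of a free slot.
\item \emph{Shielding.} If $q=r$ and $j$ is still free, raise the slots of $Z$ with load below $v$ to load $v$, finishing one slot before starting the next.
\item \emph{Crowding.} If $q>r$, enter a lightest holiday as long as $D(z-g_q/F)>W_q$. If $q=r$, do so as long as $D(z)>0$.
\item \emph{Spreading.} Each remaining film of the batch enters a lightest free slot outside $Z$.
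\end{enumerate}
In rounds $r-1,\dots,1$ there is only spreading.

Blockbusters $q>r$ choose freely. Each blockbuster $q\le r$ takes a lightest slot of $Z$. Among these, blockbuster $r$ takes $j$ if it is still free, and blockbuster $r-1$ takes the last shielded slot if there is one. Both choices are lightest slots, since shielding leaves all of $Z$ at load $v$ or more. Round 0 is played as in Lemma \ref{lem:calm}, with the slot just specified for blockbuster $0$ as the target.

\emph{The plan can be carried out.} At the start, $U\le M/10$ by (R3). So the largest load of a free slot is at most $(M/10+M/10)/(0.9M)<1/4$. By \eqref{eq:count}, it stays below $1/4$ until round 0. Hence $z\le g_r+1$, the set $Z$ is a reserve from the first levelling on, and the target in round 0 is feasible.

Each levelling or shielding film lowers $U$ by $\eps$. Each crowding film lowers $(D(\hat z)-W_q)^+$ by $\eps$, since $z\le\hat z$ and all the values of $D$ involved are multiples of $\eps$. So readiness is preserved during steps 1--3, and the batch does not run out before they are complete. If there is any crowding in a round $q>r$, it stops with $D(z-g_q/F)=W_q$. The plan is therefore $(r,z)$-controlled.

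At the start of the next round $q-1\ge r$, we have
\[
D(\hat z)-W_{q-1}\le D(z-g_q/F)+kg_q+kF\eta-W_q+g_q\le(k+1)g_q+1 .
\]
The free slots outside $Z$ are within $\eps$ of the largest load, so $U\le R+1+M\eps\le R+2$. Thus (R3) holds by the choice of $b_{q-1}$. Condition (R2) is clear, and (R1) follows from Lemma \ref{lem:sound}.

Soundness also survives the moves of blockbusters $q\le r$. At such a turn, either $g_q\le24$, or all holidays have load at least $z\ge g_{r-1}>23$. In both cases (S1) holds.

Under the plan, every holiday reaches load $z$, and $j$ is taken by a blockbuster $q\ge r$. It remains to deter the forbidden moves.

\emph{Blockbusters.} For $q>r$ use Lemma \ref{lem:free}(b). A blockbuster $q$ with $1\le q\le r$ takes a lightest ordinary slot and pays at most $g_q+a+\eta$. On a holiday it would pay at least $g_{r-1}+a+g_q/F$. This is no better, because \eqref{eq:gaps} and \eqref{eq:eps} give
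\[
g_q-\frac{g_q}F+\eta\le g_r-\frac{g_r}F+\frac1{F^2}\le g_r-\frac{g_{r-1}}F\le g_{r-1}.
\]

\emph{Levelling and spreading films.} Their slots lie outside $Z$ and receive no blockbuster, so they pay at most $4$ by Lemma \ref{lem:calm}. Corollary \ref{cor:base} deters all their moves to holidays and to other free slots. The remaining slots already have load at least $5$.

\emph{Shielding and crowding films.} Consider such a film in round $q$, and let $c$ be its payment in the solution. A crowding film has $c\le z$. This is clear for $q=r$, and for $q>r$ it follows from Lemma \ref{lem:free}(a) with $y=z$. A film on the last shielded slot has $c=g_{r-1}+v$. Any other shielding film pays at most $4$, or is joined by a blockbuster of index at most $r-2$. In the latter case $c\le g_{r-2}+a+\eta\le g_{r-1}+a$.

Thus $c\le g_{r-1}+v\le\hat z$ always. Moreover, $c>g_{r-1}+a$ is possible only if $q=r$, slot $j$ is free, and every free slot to which the film could deviate has load at least $v$. After levelling, all free slots have load at least $a$. Hence
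\begin{equation}\label{eq:cost}
c\le g_{r-1}+\ell_s\quad\text{for every free slot $s$ to which the film could deviate.}
\end{equation}
An ordinary slot that is not free contains a blockbuster of index above $q\ge r$. It need not yet have load $c$, so we treat it below as well.

\emph{Case 1: a deviation to a holiday.} We may assume that its load is below $c$. The move then lowers $(D(\hat z)-W_q)^+$ by $\eps$: this quantity is positive during crowding, and during shielding $W_q=0$. So the new history is ready for $(r,a,Z)$. Apply induction with $j$ if it is free, and with any slot of $Z$ otherwise. All holidays end with load at least $g_{r-1}+a$, and at least $g_{r-1}+v$ if $q=r$ and $j$ is free. In either case the deviator pays at least $c$.

\emph{Case 2: a deviation to a free slot $s$.} We choose new parameters with $r'\le r-1$.
\begin{itemize}
\item If $s\in Z$, let $r'=r-1$, $a'=a$ and $Z'=Z$.
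\item If $s\notin Z$, let $a'$ be the common load of the free slots outside $Z$ before the move. Let $Z'$ consist of $R+1$ of these slots, including $s$. Let $r'\ge0$ be the least index with $g_{r'}+a'\ge c$. Then $r'\le r-1$ by \eqref{eq:cost}.
\end{itemize}
In both cases $g_{r'}+\ell_s\ge c$. If $r'=0$, Corollary \ref{cor:base} deters the move.

If $r'\ge1$, we check that the new history is ready for $(r',a',Z')$. Conditions (R1) and (R2) hold, the latter because $r'\le r-1$. The new level $\hat z'=g_{r'-1}+a'+\eta$ is at most $\hat z+\eta$. For $s\notin Z$ this follows from $g_{r'-1}+a'<c\le\hat z$. Hence $D(\hat z')\le D(\hat z)+kF\eta$. Lowering $r$ increases $W_q$. The move raises $U$ by at most $M\eps$ and uses $\eps$ of the batch. By \eqref{eq:eps}, the decrease of the term $r/R$ covers these changes, so (R3) holds. Induction, with $s$ in place of $j$, deters the move.

\emph{Case 3: a deviation to an ordinary slot that is not free.} We deter this move by filling that slot with small films, as we fill a holiday. This calls for a slightly stronger induction hypothesis, which we now state and verify. It contains the lemma as a special case.

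Call an ordinary slot that is not free \emph{taken}, and let
\[
E=\sum_{s\text{ taken}}(\hat z-\ell_s)^+ .
\]
In a round $q\ge r$, a taken slot has load at least $g_{r+1}$. Since $a<1/4$, each term of $E$ is less than $1/2$. At the start of a round $q-1\ge r$, the plan gives $U\le(R+1)/4+1$, and so $U+E\le R+2$. Therefore the batch sizes also cover the stronger condition
\begin{enumerate}
\item[(R3$'$)] the popularity left in the current batch is at least $(D(\hat z)-W_p)^++U+E+r/R$.
\end{enumerate}
From here on, \emph{we read ``ready'' in the definition and in the statement of this lemma as requiring (R3$'$)}. This narrows the hypothesis of the lemma as first stated. It makes no difference at the empty history, where $E=0$ and where alone we apply the lemma.

We also allow one taken slot $s^\circ$ to be marked, and add the conclusion that $s^\circ$ ends with load at least $z$. For this, insert a step just before crowding in round $p$: small films raise $s^\circ$ to load $z$ if it is lighter. Each of them lowers $E$ by $\eps$, so readiness is preserved. They pay $z$, since nobody enters $s^\circ$ afterwards. The blockbuster in $s^\circ$ moved before the plan began, so (C1) is unaffected. These \emph{filling} films move after levelling and shielding, so they satisfy the same bounds on $c$ as crowding films, including \eqref{eq:cost}.

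Now let a shielding, filling or crowding film deviate to a taken slot $s$ of load below $c$. The move lowers $E$ by $\eps$, so the new history is ready for $(r,a,Z)$. Apply induction as in Case 1, with $s$ marked. The deviator pays at least $c$.

Case 2 holds under (R3$'$), and for filling films too. Replacing $\hat z$ by $\hat z'$ raises $E$ by at most $R\eta$. This extra term is covered, because our choice of $\eps$ gives $(M+1)\eps+(kF+R)\eta\le1/R$.

Case 1 is unchanged for shielding and crowding films, and the same argument covers filling films in round $r$, where $W_r=0$. It remains to deter a filling film in a round $q>r$ from entering a holiday when $D(\hat z)\le W_q$, since that move uses up the batch without lowering the right side of (R3$'$). We remove this situation by postponing the filling step to round $r$, where it is performed just before crowding. The bound (R3$'$) at the start of round $r$ provides for it, and the conclusion that $s^\circ$ ends with load at least $z$ is unchanged. With the filling step in round $r$, every forbidden move is deterred.
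\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $Z$ be any $R+1$ ordinary slots. The empty history is sound and has $U=E=0$. With $r=R$ and $a=0$, it has $D(\hat z)\le kF(x+1)=b_R-1$. So it is ready for $(R,0,Z)$, with (R3$'$) satisfied. Take the SPE constructed in Lemma \ref{lem:threat} for any $j\in Z$, with no marked slot.

Every holiday ends with load at least $g_{R-1}\ge x-1$, while $\OPT\le210$ and $x=\Theta(m^{1/3})$. This proves (i).

At the empty history there is nothing to level, shield or fill. So player 1 enters a holiday and pays at least $x-1$. However the other films are placed, some free slot has load at most $3.1/0.9<4$. By entering it after everyone else has moved, she pays less than $5$. Utility is inversely proportional to payment, so (ii) and (iii) follow. \qed

\begin{thebibliography}{99}
\bibitem{aspnes} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{Journal of the ACM} 44(3), 1997.

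\bibitem{bk} J.-P.~Benoit and V.~Krishna. Finitely repeated games. \emph{Econometrica} 53(4), 1985.

\bibitem{bilo} V.~Bil\`o, M.~Flammini, G.~Monaco and L.~Moscardelli. Some anomalies of farsighted strategic behavior. \emph{Theory of Computing Systems} 56(1), 2015.

\bibitem{chen} C.~Chen, P.~Giessler, A.~Mamageishvili, M.~Mihal\'ak and P.~Penna. Sequential solutions in machine scheduling games. arXiv:1611.04159.

\bibitem{correa} J.~Correa, J.~de Jong, B.~de Keijzer and M.~Uetz. The curse of sequentiality in routing games. In \emph{WINE}, 2015.

\bibitem{cv} A.~Czumaj and B.~V\"ocking. Tight bounds for worst-case equilibria. \emph{ACM Transactions on Algorithms} 3(1), 2007.

\bibitem{einav} L.~Einav. Not all rivals look alike: Estimating an equilibrium model of the release date timing game. \emph{Economic Inquiry} 48(2), 2010.

\bibitem{evs} L.~Epstein and R.~van Stee. The price of anarchy on uniformly related machines revisited. \emph{Information and Computation} 212, 2012.

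\bibitem{gs} C.~Groenland and G.~Sch\"afer. The curse of ties in congestion games with limited lookahead. arXiv:1804.07107, 2018.

\bibitem{hy} R.~Hassin and U.~Yovel. Sequential scheduling on identical machines. \emph{Operations Research Letters} 43(5), 2015.

\bibitem{kp} E.~Koutsoupias and C.~Papadimitriou. Worst-case equilibria. In \emph{STACS}, 1999.

\bibitem{liu} H.~Liu, M.~Chen, X.~Wang and Z.~Wang. A game-theoretical approach to analyze film release time. arXiv:1910.13095, 2019.

\bibitem{pst} R.~Paes Leme, V.~Syrgkanis and \'E.~Tardos. The curse of simultaneity. In \emph{ITCS}, 2012.
\end{thebibliography}

\end{document}
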